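\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{{\mathbb E}}
\newcommand{\Py}{{\mathbb P}}
\newcommand{\s}[2]{{#1}^{(#2)}}
\newcommand{\hp}{{\hat p}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Adaptive Sampling without Local Averaging:\\ The Worst-Case Failure Probability of Bayesian Upper Confidence Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The frequentist reliability of Bayesian upper confidence bounds under adaptive sampling is studied. A total of $N$ samples is allocated among $K$ probability mass functions (pmfs), and a linear functional of the pmfs, such as an overall prevalence, is bounded at each time by its posterior $(1-\delta)$-quantile. At each fixed instance, the largest probability with which a sampling strategy can make this bound fail at some time is shown to be $(1+o(1))(1-e^{-\kappa})$, where
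\[
\kappa=\frac{\sqrt\pi}{\Gamma(K/2)}\;\delta\,\Big(\ln\frac1\delta\Big)^{(K+1)/2}\ln N .
\]
This holds as $\delta\to0$ with $(\ln\ln(1/\delta))^K=o(\ln N)$, for pmfs with full support, functionals that depend on every pmf, and a class of Dirichlet priors that contains the uniform prior. An explicit strategy attains the worst case. The formula does not involve the alphabet size, and it has a single factor $\ln N$, where existing deviation inequalities for adaptive sampling give one such factor per pmf. For a prior with one optimistic count per pmf, a non-asymptotic bound of order $\delta(\ln(1/\delta))^K\ln N$ is proved uniformly over all instances and alphabets. An example with rare events shows that the sharp formula cannot hold uniformly over instances when $K\ge6$.
\end{abstract}

\section{Introduction}
A health authority that surveys several groups usually decides whom to test next by looking at the results so far. It also has to report, while the survey is running, how high the prevalence in the whole population might be. A posterior quantile is an attractive answer. It pools all the data, it accounts for the variance in each group, and its formula is the same for every sampling strategy. Its probability of being wrong, however, does depend on the strategy. The same issue arises in a response-adaptive trial that monitors the posterior of a difference between two success rates.

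\citet{kartik} used posterior quantiles as upper confidence bounds (UCBs) for adaptive sampling and found them much less conservative than bounds built from concentration inequalities. They observed that guarantees at every instance are generally unavailable for Bayesian bounds. Their analysis therefore averages over a neighborhood of the true instance with prior mass $\eta$, and it pays a factor $1/\eta$ in addition to a union bound over time. For a single probability of a single pmf, classical binomial bounds can replace this averaging. The overall prevalence, which they also wish to estimate, is harder. It combines $K$ estimates whose sample sizes are all controlled by the strategy.

Our goal is to determine how often such a bound can fail at the true instance. Write $x=\ln(1/\delta)$. Our contributions are the following. (i) For a prior with one optimistic count per pmf, we bound the failure probability by an explicit quantity of order $\delta x^K\ln N$, for every instance, alphabet and strategy. The bound extends to quasi-convex functionals. (ii) At a fixed instance with full support, and for a linear functional that depends on all $K$ pmfs, we find the worst-case failure probability up to a factor $1+o(1)$ as $\delta\to0$ with $(\ln x)^K=o(\ln N)$. It is $1-e^{-\kappa}$, with $\kappa$ as in the abstract. This is our main result. It covers the uniform prior, and it also gives the asymptotically exact threshold for the generalized likelihood ratio (GLR) test. (iii) We show that rare events can raise the failure probability to order $\delta x^{K-1}$. So for large $K$, the difference between the exponents in (i) and (ii) is not an artifact of the proofs.

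\paragraph*{Related Work}
When $K=1$ there is nothing to allocate, and our formula is the classical one for repeated significance tests \citep{darling,siegmund}. For Gaussian trials with one interim analysis, \citet{proschan} and \citet{graf} computed the largest error obtainable by changing the sample size and the allocation ratio. \citet{rs74} showed that translation-invariant allocation between two normal populations leaves the error probabilities of their sequential test essentially unchanged. Our worst-case strategy is not invariant.

For general $K$ and arbitrary strategies, the closest results known to us are the deviation inequalities of \citet{magureanu} and \citet{kk}, which underlie GLR stopping rules for bandits. They control the sum of the $K$ empirical divergences, and their thresholds contain at least one term $\ln\ln N$ for each arm involved. We show that a linear functional needs exactly one such term in total, and we identify the next two terms. Tests of a stratified mean can also be built directly from betting martingales \citep{spertus}. These are different statistics, and our lower bound does not apply to them.

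With the optimistic prior, one pmf and a fixed sample size, our bound is that of \citet{gaffke}. Its exact validity was proved by \citet{vt}; see also \citet{ming}. \citet{fay} and \citet{bayer} combine such distributions across samples of fixed size. We do not use these results. Lower bounds on the tail of a single Dirichlet average, related to Lemma~\ref{lem:tail}, appear in \citet{riou} and \citet{tiapkin}. We borrow three techniques: the method of mixtures \citep{robbins}, change of measure to a mixture \citep{lai}, and reverse martingales for time-uniform bounds \citep{manole}.

\paragraph*{Notation}
We write $\Py^g_p$ for probability under strategy $g$ and instance $p$. The simplex of pmfs on $\{1,\dots,L\}$ is $\Delta$. Relative entropy is $\KL$, and its Bernoulli version is $\kl$. The standard normal tail is $\bar\Phi$. Throughout, $x\doteq\ln(1/\delta)$ and $\psi(u)\doteq-\ln(1-u)-u$ for $u<1$. We often use Ville's inequality: a nonnegative supermartingale that starts at $m$ ever reaches $y$ with probability at most $m/y$.

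\section{Problem Formulation}
An instance $p=[\s p1,\dots,\s pK]\in\Delta^K$ consists of $K$ pmfs, called arms. At each time, a possibly randomized strategy $g$ selects an arm using the past observations and receives a fresh sample from it. Equivalently, each arm has its own i.i.d.\ sequence of samples, which is revealed in order. After $n$ samples, arm $k$ has been sampled $\s Tk_n$ times and has empirical pmf $\s{\hp}k_n$.

Given real \emph{scores} $\s a{k,l}$, the quantity of interest is $r(p)$, where
\[
r(q)\doteq\sum_{k=1}^K\sum_{l=1}^L\s a{k,l}\s q{k,l}.
\]
The overall prevalence is obtained with $L=2$ and scores $(0,\s wk)$, where $\s wk$ is the population share of group $k$. Scores of both signs give differences between groups. Let $\mu_k$ and $\sigma_k^2$ be the mean and variance of the score of a sample from arm $k$.

For the upper bounds $u_n$ defined in the next section, the \emph{failure probability} is
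\[
F_N(g,p,\delta)\doteq\Py^g_p\big[u_n<r(p)\text{ for some }n\le N\big].
\]
We study $\sup_gF_N(g,p,\delta)$, the best guarantee at $p$ that is valid for all strategies.

\begin{remark}
The maximizing strategy may depend on $p$. This is as it should be: a guarantee for all instances and all strategies has to cover each pair $(g,p)$.
\end{remark}

\begin{remark}
Reporting only $u_N$ does not in general remove the difficulty. If there is one more arm whose scores are all zero, a strategy can spend its remaining budget on that arm after the first failure. The bound then fails at time $N$.
\end{remark}

\section{Definitions and Framework}
\subsection{Prior Belief}
The arms have independent Dirichlet priors with parameters $\s\alpha{k,l}$. A coordinate with parameter zero is identically zero. We call the prior \emph{admissible} if the parameters are nonnegative integers and, in each arm, some symbol of largest score has a positive parameter. The uniform prior $\s\alpha{k,l}=1$ of \citet{kartik} is admissible. So is the \emph{optimistic} prior, which in each arm puts one count on a symbol of largest score and nothing elsewhere.

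\subsection{Posterior Update}
The posterior $\Pi_n$ is obtained by adding the observed counts to the prior parameters. We write $Q$ for a draw from $\Pi_n$. Note that the posterior under an admissible prior equals the posterior under the optimistic prior after a fixed set of fictitious observations has been added to the data.

\subsection{Upper Confidence Bounds}
The Bayesian UCB and the posterior tail at the true value are
\[
u_n\doteq\inf\{u:\Pi_n[r(Q)>u]\le\delta\},\qquad \pi_n\doteq\Pi_n[r(Q)\ge r(p)].
\]
They are related by
\begin{equation}\label{eq:quant}
\pi_n<\delta\ \Longrightarrow\ u_n<r(p)\ \Longrightarrow\ \pi_n\le\delta .
\end{equation}
The corresponding one-sided GLR statistic is
\[
J_n\doteq\inf\Big\{\sum_k\s Tk_n\,\KL\big(\s{\hp}k_n\,\|\,\s qk\big):\ q\in\Delta^K,\ r(q)\ge r(p)\Big\}.
\]

\subsection{An Auxiliary Statistic}\label{sec:aux}
Take the optimistic prior and a point $q\in\Delta^K$ with positive entries. Fix an arm $k$ and suppress its superscript. Order its symbols so that $a_1\le\dots\le a_L$, with the prior count on $L$. Put $q_{>l}=\sum_{i>l}q_i$ and
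\[
\omega_l\doteq\sum_{i=l}^{L-1}(a_{i+1}-a_i)\,q_{>i},\qquad
t_k\doteq\sum_{l=1}^{L-1}\omega_l\ln\frac{q_{>l-1}}{q_{>l}} .
\]
In particular $\omega_L=0$. If $Y_{(1)}\ge\dots\ge Y_{(T)}$ are the first $T$ samples of the arm in decreasing order, let
\[
\Lambda_{k,T}(\lambda)\doteq e^{-\lambda t_k}\prod_{i=1}^T\Big(1+\frac{\lambda\,\omega_{Y_{(i)}}}{i}\Big),
\qquad
I_n(q)\doteq\sup_{\lambda\ge0}\sum_k\ln\Lambda_{k,\s Tk_n}(\lambda).
\]
These definitions, and the two lemmas about them below, allow the alphabet size to vary with the arm.

\section{Strategies and Performance Bounds}
Let $S_k$ be the sum of $\mu_k-\s a{k,Y}$ over the samples $Y$ drawn so far from arm $k$. The strategy $g^*$ in Algorithm~\ref{alg} raises the sums $S_k/\sigma_k^2$ together, one level at a time. It does not depend on $\delta$, and it is simply cut off after $N$ samples.

\begin{algorithm}[h]
\DontPrintSemicolon
\caption{The ladder strategy $g^*$}\label{alg}
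\For{round $j=1,2,\dots$}{
\For{$k=1,\dots,K$}{
Sample arm $k$ as long as $S_k<j\sigma_k^2$\;
}}
\end{algorithm}

Here is an informal reason why $g^*$ is harmful. Writing $T_k=\s Tk_n$, define
\begin{equation}\label{eq:Z}
v_k\doteq\frac{\sigma_k^2}{T_k},\qquad v\doteq\sum_kv_k,\qquad
Z_n\doteq\frac{r(p)-r(\hp_n)}{\sqrt v}=\frac1{\sqrt v}\sum_k\frac{S_k}{T_k}.
\end{equation}
Under a fixed allocation, $Z_n$ is nearly standard normal. At the end of round $j$ of $g^*$, however, $Z_n$ is positive and $Z_n^2\approx\sum_kj^2v_k$. By the law of Brownian passage times, the terms $j^2v_k$ are nearly independent $\chi^2_1$ variables. The error in a one-dimensional quantity has thus acquired $K$ degrees of freedom.

\subsection{A Bound for All Instances}
\begin{theorem}\label{thm:uniform}
Use the optimistic prior. For all $K,L,N$, all scores, every $p\in\Delta^K$, every strategy $g$ and every $\delta\le1/e$,
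\begin{equation}\label{eq:uniform}
F_N(g,p,\delta)\le64\,\delta\,\ln(4N)\sum_{j=0}^{K-1}\frac{x^{j+1}}{j!}.
\end{equation}
\end{theorem}

The proof rests on two lemmas. The first turns a small posterior tail into a large value of $I_n(p)$, with no loss that depends on $K$ or $L$. The second controls all sample sizes of an arm at once. Only the scalar $\lambda$ is then left to be covered by a union bound, and this is why $\ln N$ appears once.

\begin{lemma}\label{lem:tail}
Use the optimistic prior, let $q$ have positive entries, and suppose $r$ is not constant. With $\Theta(u)\doteq e^{-u-1}/(1+5\sqrt u)$, every data set satisfies
\[
\Pi_n[r(Q)>r(q)]\ge\Theta(I_n(q)),\qquad I_n(q)\le\sum_k\s Tk_n\,\KL\big(\s{\hp}k_n\,\|\,\s qk\big).
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:tail}.\end{proof}

\begin{lemma}\label{lem:reverse}
Let $q=p$ have positive entries. For every $k$, $\lambda\ge0$ and $y\ge1$, we have $\Py_p[\sup_{T\ge0}\Lambda_{k,T}(\lambda)>y]\le1/y$.
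\end{lemma}
\begin{proof}See Appendix~\ref{app:reverse}.\end{proof}

Appendix~\ref{app:uniform} proves Theorem~\ref{thm:uniform} together with the following extension. It covers, for example, the largest group prevalence and the total variation distance between two arms.

\begin{corollary}\label{cor:convex}
Let $f:\Delta^K\to\mathbb R$ be Borel and quasi-convex. Let $u_n^f$ be the largest posterior $(1-\delta)$-quantile of $f(Q)$ over the priors that have exactly one count in each arm. For every $p$, $g$ and $\delta\le 1/e$, the probability that $u_n^f<f(p)$ for some $n\le N$ is at most the right side of \eqref{eq:uniform}.
\end{corollary}

\begin{remark}
A finite-sample bound for the uniform prior follows at every $p$ with full support. Precede $g$ by $L-1$ samples from each arm. With probability at least $P_0=\prod_{k,l}\s p{k,l}$, these samples are exactly the fictitious observations that turn the optimistic prior into the uniform one. Hence \eqref{eq:uniform} holds for the uniform prior with $N$ replaced by $N+KL$ and an extra factor $1/P_0$.
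\end{remark}

\subsection{The Sharp Failure Probability}
Define
\[
\kappa\doteq\frac{\sqrt\pi}{\Gamma(K/2)}\;\delta\,x^{(K+1)/2}\ln N .
\]

\begin{theorem}\label{thm:sharp}
Fix $K$, $L$, the scores, an admissible prior, and an instance $p$ with positive entries and $\sigma_k>0$ for every $k$.

\emph{(a)} As $\delta\to0$ and $N\to\infty$ with $(\ln x)^K=o(\ln N)$,
\[
\sup_gF_N(g,p,\delta)=(1+o(1))\,(1-e^{-\kappa}).
\]

\emph{(b)} As $y\to\infty$ and $N\to\infty$ with $(\ln y)^K=o(\ln N)$,
\[
\sup_g\Py^g_p\Big[\max_{n\le N}J_n\ge y\Big]=(1+o(1))\Big(1-\exp\Big\{-\frac{y^{K/2}e^{-y}\ln N}{2\,\Gamma(K/2)}\Big\}\Big).
\]
Both formulas also hold with the supremum replaced by the value at $g^*$.
\end{theorem}

The condition in (a) includes all polynomially small levels $\delta=N^{-c}$, such as those used by \citet{kartik}. It also includes the levels needed for a fixed failure probability, which are found by substitution.

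\begin{corollary}\label{cor:calib}
Under the assumptions of Theorem~\ref{thm:sharp}, fix $\beta\in(0,1)$ and let $b=-\ln(1-\beta)$. The worst-case probabilities in (a) and (b) tend to $\beta$ as $N\to\infty$ if
\[
\delta=\frac{b\,\Gamma(K/2)}{\sqrt\pi\,\ln N\,(\ln\ln N)^{(K+1)/2}},\qquad
y=\ln\ln N+\frac K2\ln\ln\ln N-\ln\big(2b\,\Gamma(K/2)\big).
\]
\end{corollary}

We prove Theorem~\ref{thm:sharp} through four lemmas, all under the assumptions of part (a). In these lemmas and their proofs, the constants $c,C$ and all asymptotic notation may depend on the fixed data of the theorem, but not on the strategy. Call a time $n$ \emph{typical} if, at all times up to $n$, every arm with $T_k\ge1$ satisfies $\|\s{\hp}k-\s pk\|_\infty\le2\sqrt{x/T_k}$. Call it \emph{mature} if $\min_kT_k\ge x^7$. The first two lemmas reduce the problem to the statistic $Z_n$ in \eqref{eq:Z}.

\begin{lemma}\label{lem:normal}
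With probability $1-o(\kappa)$, all times $n\le N$ are typical. Uniformly over typical mature times, $\pi_n=(1+o(1))\bar\Phi(Z_n)$ and $J_n=\frac12\max(Z_n,0)^2+o(1)$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:normal}.\end{proof}

\begin{lemma}\label{lem:early}
Fix a constant $C_0$. The probability that some typical time $n\le N$ is not mature and has $\pi_n\le\delta$ or $J_n\ge x-\frac12\ln x-C_0$ is $O(\delta x^{(K+1)/2}(\ln x)^K)=o(\kappa)$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:early}.\end{proof}

Let $z_\delta=\bar\Phi^{-1}(\delta)$. In the next two lemmas, $z$ is any threshold of the form $z_\delta+o(1/z_\delta)$, and $\kappa$ converges to a finite limit, possibly zero.

\begin{lemma}\label{lem:upper}
Under any strategy, the probability that $Z_n\ge z$ at some typical mature time $n\le N$ is at most $(1+o(1))(1-e^{-\kappa})$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

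\begin{lemma}\label{lem:lower}
Under $g^*$, the probability that $Z_n\ge z$ at some mature time $n\le N$ is at least $(1-o(1))(1-e^{-\kappa})$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

Both lemmas use one mixture of likelihood ratios, in which the vector $\theta$ of mean shifts has density proportional to $\prod_k\theta_k^{-1/2}\cdot(\sum_k\theta_k)^{-K/2}$. This is not a product measure, and its mass diverges only in the radial direction. Apart from very uneven allocations, which we treat separately, the mixture has the same asymptotic minimum on $\{Z_n\ge z\}$ for every allocation. The ladder strategy enters this set where the minimum is attained. The proof of Theorem~\ref{thm:sharp} is completed in Appendix~\ref{app:sharp}.

\begin{remark}\label{rem:batch}
Theorem~\ref{thm:sharp} remains true if samples are allocated in batches of a fixed size $B$ and the bound is inspected only after each batch. The upper bound is inherited, and the lower bound is explained at the end of Appendix~\ref{app:lower}.
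\end{remark}

\subsection{Rare Events}
Theorem~\ref{thm:sharp} keeps the instance fixed, and this restriction cannot be dropped.

\begin{proposition}\label{prop:rare}
Let $K\ge2$ and $L=2$. Give every arm the scores $(0,1)$ and the pmf $(\delta,1-\delta)$, use the optimistic prior, and let $N=\lceil K/\delta\rceil$. There are a strategy $g$ and a constant $c_K>0$ such that $F_N(g,p,\delta)\ge c_K\,\delta x^{K-1}$ for all small $\delta$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:rare}.\end{proof}

Here $\ln N\sim x$. The lower bound is therefore within a factor $O(x^2)$ of Theorem~\ref{thm:uniform}, and it is of larger order than $\kappa$ when $K\ge6$.

\section{Conclusions and Future Work}
Bayesian UCBs for a linear functional of $K$ pmfs have frequentist guarantees under every adaptive strategy, without local averaging. Under the assumptions of Theorem~\ref{thm:sharp}, the worst-case failure probability has been determined including its constant. Continuous monitoring costs one factor $\ln N$, each further arm costs a factor of order $\sqrt{\ln(1/\delta)}$, and the alphabet size costs nothing.

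Two questions remain. The first is the exact order of the worst case over instances, which Theorem~\ref{thm:uniform} and Proposition~\ref{prop:rare} only bracket. The second is a sharp finite-sample calibration. In Corollary~\ref{cor:calib} the large parameter is $\ln\ln N$, so convergence is slow and the formula should not be read as a guarantee at survey-sized $N$. Theorem~\ref{thm:uniform} is such a guarantee, but its constant has not been optimized.

\appendix

\section{Proof of Lemma~\ref{lem:tail}}\label{app:tail}
\paragraph{Reduction to exponentials.}
Fix an arm, and let $n_l$ be the number of its observations larger than $l$, so that $n_0=T$. By the stick-breaking property of the Dirichlet law, the ratios $Q_{>l}/Q_{>l-1}$, $l<L$, are independent with laws $\mathrm{Beta}(n_l+1,\,n_{l-1}-n_l)$. A ratio equals one if the second parameter is zero. The negative logarithm of the $l$-th ratio has the law of $\sum_{i=n_l+1}^{n_{l-1}}E_i/i$, where the $E_i$ are independent standard exponentials. Since $u-1\ge\ln u$,
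\begin{align*}
\sum_la_l(Q_l-q_l)&=\sum_{l<L}(a_{l+1}-a_l)(Q_{>l}-q_{>l})\\
&\ge\sum_{l<L}(a_{l+1}-a_l)\,q_{>l}\ln\frac{Q_{>l}}{q_{>l}}
=t_k+\sum_{l<L}\omega_l\ln\frac{Q_{>l}}{Q_{>l-1}} .
\end{align*}
Let $b_1,\dots,b_n$ list the numbers $\omega_{Y_{(i)}}/i$ of all arms, and let $t=\sum_kt_k$. We have $t>0$ because $r$ is not constant. With $V=\sum_ib_iE_i$, summing over the arms gives
\[
\Pi_n[r(Q)>r(q)]\ge\Py[V<t],\qquad I\doteq I_n(q)=\sup_{\lambda\ge0}\Big\{\sum_i\ln(1+\lambda b_i)-\lambda t\Big\}.
\]

\paragraph{The tail bound.}
If all $b_i$ vanish, then $\Py[V<t]=1$. Otherwise $V$ has a log-concave density. We use the following facts about a centered variable $\xi$ with log-concave density $f$ and standard deviation $s$. Each side of zero has probability at least $1/e$ \citep{lv}. Also $f(0)\ge\|f\|_\infty/e$ \citep{fradelizi}, and $\|f\|_\infty\ge1/(\sqrt{12}\,s)$, as for any density. Finally, the hazard rate of $\xi$ is nondecreasing. Given $\xi>0$, the variable $\xi$ is thus stochastically smaller than an exponential of rate $f(0)/\Py[\xi>0]$. Together these give
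\begin{equation}\label{eq:lc}
\E[e^{-\xi};\xi>0]\ge\Big(\frac1{f(0)}+\frac1{\Py[\xi>0]}\Big)^{-1}\ge\frac1{e(1+\sqrt{12}\,s)} .
\end{equation}

If $\sum_ib_i\le t$, then $I=0$ and $\Py[V<t]\ge1/e=\Theta(0)$. Otherwise the supremum is attained at some $\lambda>0$. With $u_i=\lambda b_i/(1+\lambda b_i)$, the first-order condition gives
\begin{equation}\label{eq:saddle}
\lambda t=\sum_iu_i,\qquad I=\sum_i\psi(u_i)\ge\frac12\sum_iu_i^2 .
\end{equation}
Tilting the law of $V$ by $e^{-\lambda V}$ yields $\Py[V<t]=e^{-I}\,\E[e^{-\xi};\xi>0]$ with $\xi=\sum_iu_i(1-E_i)$. This variable is centered and log-concave, with variance at most $2I$. Since $\sqrt{24}<5$, \eqref{eq:lc} proves the first claim.

\paragraph{Comparison with relative entropy.}
For integers $0\le j\le m$ with $m\ge1$, and for $\gamma\ge0$ and $\rho\in(0,1)$, direct integration gives
\begin{align*}
\gamma\ln\rho+\sum_{i=j+1}^m\ln\Big(1+\frac\gamma i\Big)
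&\le\gamma\ln\rho+\int_j^m\ln\Big(1+\frac\gamma u\Big)\dd u\\
&=m\,\kl\Big(\frac jm,\rho\Big)-(m+\gamma)\,\kl\Big(\frac{j+\gamma}{m+\gamma},\rho\Big)
\le m\,\kl\Big(\frac jm,\rho\Big).
\end{align*}
For $m=0$ the left side is at most zero. Apply this with $m=n_{l-1}$, $j=n_l$, $\gamma=\lambda\omega_l$ and $\rho=q_{>l}/q_{>l-1}$, and sum over $l$. The chain rule for relative entropy gives $\ln\Lambda_{k,T}(\lambda)\le T\,\KL(\s{\hp}k\|\s qk)$ for every $\lambda\ge0$. \qed

\section{Proof of Lemma~\ref{lem:reverse}}\label{app:reverse}
Put $c_i=\lambda\omega_{Y_{(i)}}\ge0$, so that $\Lambda_{k,T}=e^{-\lambda t_k}\prod_{i\le T}(i+c_i)/T!$. Condition on the symbol counts of the arm at all sample sizes from $T$ onward. By exchangeability, the counts at size $T-1$ arise by deleting a uniformly chosen observation. Deleting the one of rank $j$ lowers each later rank by one. The conditional mean of $\Lambda_{k,T-1}$ is therefore
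\[
\frac{e^{-\lambda t_k}}{T!}\sum_{j=1}^T\prod_{i<j}(i+c_i)\prod_{i>j}(i-1+c_i)
=\frac{e^{-\lambda t_k}}{T!}\Big(\prod_{i=1}^T(i+c_i)-\prod_{i=1}^T(i-1+c_i)\Big)\le\Lambda_{k,T},
\]
where the sum telescopes. So $\Lambda_{k,M},\Lambda_{k,M-1},\dots,\Lambda_{k,0}$ is a nonnegative supermartingale for each $M$. Ville's inequality, applied conditionally on its first term, gives
\[
\Py_p\Big[\max_{T\le M}\Lambda_{k,T}>y\Big]\le\E_p\big[\min(1,\Lambda_{k,M}/y)\big].
\]
As $M\to\infty$, we have $n_l/M\to p_{>l}>0$ almost surely for $l<L$. Hence $\sum_{i=n_l+1}^{n_{l-1}}\ln(1+\lambda\omega_l/i)\to\lambda\omega_l\ln(p_{>l-1}/p_{>l})$, and $\Lambda_{k,M}\to1$. Bounded convergence finishes the proof. \qed

\section{Proofs of Theorem~\ref{thm:uniform} and Corollary~\ref{cor:convex}}\label{app:uniform}
In each arm, move the prior count to a symbol of largest score within the support of $\s pk$. This can only decrease $r(Q)$ stochastically. After discarding the symbols outside the supports, we may assume that $p$ has positive entries. If $r$ is now constant, the bound never fails. Otherwise we bound the probability of the larger event
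\begin{equation}\label{eq:event}
\Pi_n[r(Q)>r(p)]\le\delta\quad\text{for some }n\le N .
\end{equation}

Let $y=x-1-\ln(1+5\sqrt x)$. If $y<1$, then $6e^2\delta\sqrt x>1$ and the right side of \eqref{eq:uniform} exceeds one. So assume $y\ge1$. Note that
\begin{equation}\label{eq:invert}
\Theta(u)\le\delta\ \Longrightarrow\ u\ge y .
\end{equation}
This is clear for $u>x$, and for $u\le x$ it follows from $\Theta(u)\ge e^{-u-1}/(1+5\sqrt x)$.

Define $\Lambda^*(\lambda)=\prod_k\sup_T\Lambda_{k,T}(\lambda)$ with $q=p$. The factors are independent. By Lemma~\ref{lem:reverse}, $\ln\Lambda^*(\lambda)$ is stochastically smaller than a sum of $K$ standard exponentials. For each $\lambda$ we get
\begin{equation}\label{eq:gamma}
\Py_p[\Lambda^*(\lambda)\ge e^{y-1}]\le e^{1-y}\sum_{j<K}\frac{(y-1)^j}{j!}\le6e^2\delta\sqrt x\sum_{j<K}\frac{x^j}{j!}.
\end{equation}

Suppose \eqref{eq:event} occurs at time $n$. By Lemma~\ref{lem:tail} and \eqref{eq:invert}, $I=I_n(p)\ge y$. Let $\lambda$ be the maximizer in \eqref{eq:saddle}. Then $\lambda t=\sum_iu_i\le N$. Also $\sum_iu_i\ge1/2$, since otherwise $I\le\sum_iu_i^2<1$. For $0\le\eta\le y^{-1/2}$,
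\[
\ln\Lambda^*((1+\eta)\lambda)\ge I+\sum_i\big(\ln(1+\eta u_i)-\eta u_i\big)\ge I(1-\eta^2)\ge y-1 .
\]
Thus the set of $\lambda'\in[1/(2t),2N/t]$ with $\Lambda^*(\lambda')\ge e^{y-1}$ has measure at least $\ln(1+y^{-1/2})\ge(\ln2)/\sqrt x$ under $\dd\lambda'/\lambda'$. The interval is deterministic and has measure $\ln(4N)$. By Fubini's theorem, Markov's inequality and \eqref{eq:gamma}, the event \eqref{eq:event} has probability at most
\[
\frac{6e^2}{\ln2}\,\delta\,x\ln(4N)\sum_{j<K}\frac{x^j}{j!}.
\]
Since $6e^2/\ln2<64$, Theorem~\ref{thm:uniform} follows.

For the corollary, restrict $f$ to the face of $\Delta^K$ that has $p$ in its relative interior, and consider only priors on that face. The set $\{f<f(p)\}$ is convex and does not contain $p$. If it is empty, the bound never fails. Otherwise there is a linear $r$, nonconstant on the face, with $r\le r(p)$ on this set. Under the optimistic prior for $r$,
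\[
\Pi_n[f(Q)\ge f(p)]\ge\Pi_n[r(Q)>r(p)].
\]
Hence $u_n^f<f(p)$ implies \eqref{eq:event}. \qed

\section{Proof of Lemma~\ref{lem:normal}}\label{app:normal}
Apply Hoeffding's maximal inequality to each arm, each symbol and each range $2^j\le T<2^{j+1}$. Some time $n\le N$ is atypical with probability at most $2KL(1+\log_2N)e^{-4x}=o(\kappa)$.

Consider a typical mature time. Write $q=\hp_n+h$, and let $\mathcal B$ be the box in which $\|\s hk\|_\infty\le x/\sqrt{T_k}$ and $\sum_l\s h{k,l}=0$ for all $k$. For small $\delta$, the box corresponds to points in the interior of $\Delta^K$. Put
\[
H(h)=\frac12\sum_kT_k\sum_l(\s h{k,l})^2/\s p{k,l}.
\]
By Taylor's theorem, on $\mathcal B$ the objective defining $J_n$ equals $H(h)+O(x^3/\sqrt{\min_kT_k})=H(h)+O(x^{-1/2})$. The same expansion holds, up to an additive constant, for the negative logarithm of the posterior density.

Under the Gaussian law with density proportional to $e^{-H}$, the variable $r(h)$ is centered with variance $v$. So the event $r(q)\ge r(p)$ has Gaussian probability $\bar\Phi(Z_n)$. Both this law and the posterior give mass $O(e^{-cx^2})$ to the complement of $\mathcal B$. For the posterior, this holds because its mean is within $O(1/T_k)$ of $\s{\hp}k_n$ in arm $k$, and a $\mathrm{Beta}(\alpha,\alpha')$ variable is sub-Gaussian with variance proxy $1/(4(\alpha+\alpha'+1))$ \citep{marchal}. It follows that
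\[
\pi_n=(1+o(1))\bar\Phi(Z_n)+O(e^{-cx^2}).
\]
Typicality gives $|Z_n|\le C\sqrt x$, so the last term is $o(\bar\Phi(Z_n))$.

Finally, both $H$ and the objective defining $J_n$ are $O(x)$ at the feasible point $q=p$. Their minimizers subject to $r(q)\ge r(p)$ therefore lie in $\mathcal B$; for $J_n$ this uses Pinsker's inequality. The constrained minimum of $H$ is $\frac12\max(Z_n,0)^2$, which proves the last claim. \qed

\section{Proof of Lemma~\ref{lem:early}}\label{app:early}
Let $\tilde J_n$ be the GLR statistic of the data together with the fictitious observations of the prior. Its infimum may be restricted to $q$ with positive entries, by mixing $q$ with a small multiple of $p$. Lemma~\ref{lem:tail} then gives $\pi_n\ge\Theta(\tilde J_n)$. By \eqref{eq:invert}, the event of the lemma implies
\begin{equation}\label{eq:Jlarge}
\max(J_n,\tilde J_n)\ge x-\tfrac12\ln x-C .
\end{equation}

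\paragraph{One parameter per arm.}
We use the duality formula of \citet{honda}. If an arm has largest score $\bar a$ and observed scores $A_1,\dots,A_T$, then for $\mu<\bar a$,
\begin{equation}\label{eq:dual}
\inf_{q:\ \sum_la_lq_l\ge\mu}T\,\KL(\hp\|q)=\max_{0\le\varphi\le1}\sum_{i=1}^T\ln\Big(1-\varphi+\varphi\,\frac{\bar a-A_i}{\bar a-\mu}\Big).
\end{equation}
For arm $k$, let $X_i=(\bar a-A_i)/(\bar a-\mu_k)$. These variables are nonnegative and bounded, with mean one. Define $W_k(\varphi)=\prod_{i\le T_k}(1-\varphi+\varphi X_i)$ and $W_k^*=\max_\varphi W_k(\varphi)\ge1$.

Set $m=x^{15}$, and consider a typical time at which some arm $k_0$ has $T_{k_0}<x^7$. We construct a feasible $q$.
\begin{itemize}
\item For an arm with $T_k>m$, take its empirical pmf. This costs nothing, and its mean score is at least $\mu_k-Cx^{-7}$.
\item For arm $k_0$, require mean score at least $\mu_{k_0}+CKx^{-7}$. Compared with $\mu=\mu_{k_0}$, this raises \eqref{eq:dual} by $O(T_{k_0}x^{-7})=O(1)$.
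\item For every other arm, require mean score at least $\mu_k$.
\end{itemize}
Fictitious observations raise \eqref{eq:dual} by $O(1)$ and move empirical means by $O(1/T_k)$. So both $J_n$ and $\tilde J_n$ are at most $Y+C$, where $Y=\sum_{k:T_k\le m}\ln W_k^*$.

\paragraph{A mixture.}
Define
\[
\overline W_k=1+\int_{1/m}^{1-1/(2m)}\frac{W_k(\varphi)}{\varphi(1-\varphi)}\dd\varphi .
\]
We claim that
\begin{equation}\label{eq:mix}
\overline W_k\ge c\,W_k^*\big/\sqrt{1+\ln W_k^*}\qquad\text{whenever }T_k\le m .
\end{equation}
Let $\varphi_*$ maximize $W_k$. If $\varphi_*\le1/m$, then $W_k^*\le C$ and the claim is clear. If $\varphi_*\ge1-1/m$, then $W_k(\varphi)\ge\varphi^{T_k}W_k^*\ge cW_k^*$ on $[1-2/m,1-1/m]$, an interval of mixing measure at least $\ln2$.

In the remaining case, put
\[
u_i=\frac{\varphi_*(X_i-1)}{1+\varphi_*(X_i-1)}<1,\qquad e_i=(1-\varphi_*)u_i\in[-1,1).
\]
The first-order condition is $\sum_iu_i=0$. Therefore $\ln W_k^*=\sum_i\psi(u_i)\ge\sum_i\psi(e_i)\ge\frac14\sum_ie_i^2$. Take $\varphi=\varphi_*+\eta\varphi_*(1-\varphi_*)$ with $0\le\eta\le\frac12(1+\ln W_k^*)^{-1/2}$. Then
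\[
\ln W_k(\varphi)=\ln W_k^*+\sum_i\ln(1+\eta e_i)\ge\ln W_k^*-\eta^2\sum_ie_i^2\ge\ln W_k^*-1 .
\]
These values of $\varphi$ lie in the range of integration, and the mixing measure there is at least $\frac23\dd\eta$. This proves \eqref{eq:mix}.

Under any strategy, $\prod_k\overline W_k$ is a martingale, because each sample changes one factor and preserves its conditional mean. It starts at $O((\ln x)^K)$, and each factor is at least one. By \eqref{eq:Jlarge} and \eqref{eq:mix}, on the event of the lemma it reaches
\[
c\,e^Y(1+Y)^{-K/2}\ge c'\,\delta^{-1}x^{-(K+1)/2}.
\]
Ville's inequality completes the proof. \qed

\section{Proof of Lemma~\ref{lem:upper}}\label{app:upper}
Define
\[
\kappa_0\doteq\frac{z^Ke^{-z^2/2}}{2^{K/2+1}\,\Gamma(K/2)}.
\]
By Mills' ratio, $z^2=2x-\ln x+O(1)$ and $e^{-z^2/2}\sim\sqrt{2\pi}\,z\delta$. Hence $\kappa_0\ln N\sim\kappa$. A \emph{crossing} is a typical mature time $n\le N$ with $Z_n\ge z$.

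\paragraph{Likelihood ratios.}
Let $\Psi_k$ be the log moment generating function of one increment of $S_k$. For $0\le\theta\le2$, put
\begin{equation}\label{eq:ell}
\ell_k(\theta)\doteq\exp\Big\{\frac{\theta S_k}{\sigma_k^2}-T_k\Psi_k\Big(\frac\theta{\sigma_k^2}\Big)\Big\}
=\exp\Big\{\frac{\theta S_k}{\sigma_k^2}-(1+O(\theta))\frac{\theta^2}{2v_k}\Big\}.
\end{equation}
Under any strategy, $\prod_k\ell_k(\theta_k)$ is a martingale starting at one. Let
\[
\zeta_k=\frac{S_k}{\sigma_k\sqrt{T_k}},\qquad h_k=z\sqrt{v_k/v},\qquad D_k=e^{h_k\zeta_k-h_k^2/2}.
\]
Since $\sum_kh_k^2=z^2$ and $\sum_kh_k\zeta_k=zZ_n$, at a crossing we have
\begin{equation}\label{eq:prodD}
\prod_kD_k\ge e^{z^2/2}.
\end{equation}
At a mature time, $\ell_k(w\sqrt{v_k})=(1+o(1))e^{w\zeta_k-w^2/2}$ uniformly for $0\le w\le x$. Pairing $s$ with $-s$ and using $\cosh\ge1$, we obtain for $0<G\le h_k$
\begin{equation}\label{eq:sym}
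\int_{-G}^G\ell_k\big(\sqrt{v_k}(h_k+s)\big)\dd s\ge(1-o(1))\,D_k\int_{-G}^Ge^{-s^2/2}\dd s .
\end{equation}
Let $R=(\ln x)^2$. Call a crossing \emph{balanced} if $h_k\ge R$ for all $k$.

\paragraph{Unbalanced crossings.}
For each power of two $\rho\in[N^{-1/2},1]$, define two measures on $[0,2\rho]$. The measure $\nu^1_\rho$ has density $z(\theta\rho)^{-1/2}$, and its mass is $O(z)$. The measure $\nu^0_\rho$ has a unit atom at zero and density $R/\theta$ on $[x^{-3}\rho,2\rho]$, and its mass is $O((\ln x)^3)$. The martingale
\[
\sum_\rho\ \sum_{A\subsetneq\{1,\dots,K\}}\ \prod_{k\in A}\int\ell_k\dd\nu^1_\rho\ \prod_{k\notin A}\int\ell_k\dd\nu^0_\rho
\]
starts at $O(z^{K-1}(\ln x)^3\ln N)$.

At an unbalanced crossing, choose $\rho\in[z\sqrt v,2z\sqrt v)$ and $A=\{k:h_k\ge R\}$. We check that the factor of arm $k$ in this term is at least $cD_k$. Substitute $\theta=\sqrt{v_k}(h_k+s)$.
\begin{itemize}
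\item Suppose $h_k\ge R$. For $|s|\le\frac12$ we have $\theta\le2\rho$ and $\theta\rho\le4z^2v_k$. So $\nu_\rho^1$ has density at least $\frac12$ in $s$, and \eqref{eq:sym} applies.
\item Suppose $x^{-1/2}\le h_k<R$. For $|s|\le h_k/(2R)$ we have $\rho/(8x^2)\le\theta\le2\rho$. So $\nu^0_\rho$ has density at least $R/(2h_k)$ in $s$, and \eqref{eq:sym} applies again.
\item Suppose $h_k<x^{-1/2}$. Typicality gives $|\zeta_k|\le C\sqrt x$, so $D_k\le C$ and the atom suffices.
\end{itemize}
By \eqref{eq:prodD} and Ville's inequality, an unbalanced crossing occurs with probability $O(\kappa(\ln x)^3/z)=o(\kappa)$.

\paragraph{Balanced crossings.}
Write $|\theta|=\sum_k\theta_k$, and define on $(0,\infty)^K$
\[
\nu(\mathrm d\theta)\doteq\Big(\frac z{\sqrt{2\pi}}\Big)^K\prod_k\big(\theta_k|\theta|\big)^{-1/2}\dd\theta .
\]
The Dirichlet integral with all parameters $\frac12$ equals $\pi^{K/2}/\Gamma(K/2)$. Separating $|\theta|$ from $\theta/|\theta|$ therefore gives
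\begin{equation}\label{eq:mass}
\nu\{\rho_1\le|\theta|\le\rho_2\}=2\kappa_0\,e^{z^2/2}\ln(\rho_2/\rho_1).
\end{equation}
Use the coordinates $\theta_k=\sqrt{v_k}(h_k+s_k)$. At $s=0$ we have $|\theta|=z\sqrt v$ and $\theta_k|\theta|=z^2v_k$. Hence, whatever the allocation,
\begin{equation}\label{eq:flat}
\nu(\mathrm d\theta)=(1+o(1))(2\pi)^{-K/2}\dd s\qquad\text{when }\max_k|s_k|/h_k=o(1).
\end{equation}

Let $x^7\le n_1\le n_2\le N$, and let $\mathcal M$ be the integral of $\prod_k\ell_k(\theta_k)$ against $\nu$ over the shell $n_2^{-1/2}\le|\theta|\le x^2n_1^{-1/2}$. At a balanced crossing $n\in[n_1,n_2]$, every $v_k$ is at least $v/x$. Looking at the most sampled arm gives $c/n\le v\le Cx/n$. The box $\max_k|s_k|\le\ln x$ thus lies in the shell. By \eqref{eq:prodD}, \eqref{eq:sym} and \eqref{eq:flat}, we have $\mathcal M\ge(1-o(1))e^{z^2/2}$ at the crossing.

Now let $n_0=\lfloor n_1/x^6\rfloor$. If $n_0$ is not typical, there is no later crossing. If it is typical, then at time $n_0$ we have $\ln\ell_k(\theta_k)\le Cx^2n_1^{-1/2}\sqrt{xn_0}=o(1)$ on the shell. So $\mathcal M$ is then at most $1+o(1)$ times the mass of the shell. Ville's inequality and \eqref{eq:mass} yield
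\begin{equation}\label{eq:block}
\Py[\text{balanced crossing in }[n_1,n_2]\mid\text{history at }n_0]\le(1+o(1))\,\kappa_0\Big(\ln\frac{n_2}{n_1}+4\ln x\Big).
\end{equation}

\paragraph{Combining the time scales.}
Fix a large integer $M$. Let $N_0=x^7$ and $N_i=N^{i/M}$ for $1\le i\le M$. Since $\ln x=o(\ln N)$, \eqref{eq:block} shows that the gaps $[N_i/x^6,N_i]$ contribute $o(\kappa)$ in total. It also shows that each block $[N_{i-1},N_i/x^6]$ contains a balanced crossing with probability at most $(1+o(1))\kappa/M$, conditionally on the earlier blocks. The probability of a crossing is therefore at most
\[
1-\big(1-(1+o(1))\kappa/M\big)^M+o(\kappa).
\]
If $\kappa\to0$, this is $(1+o(1))\kappa$. If $\kappa$ has a positive limit, pass to the limit and then let $M\to\infty$. \qed

\section{Proof of Lemma~\ref{lem:lower}}\label{app:lower}
We keep the notation of Appendix~\ref{app:upper} and let $g^*$ run beyond time $N$. Every round ends almost surely, because each $S_k$ is a nondegenerate centered random walk. Let $\tau_k(j)$ be the value of $T_k$ at the end of round $j$. It is the first passage time of $S_k$ to the level $j\sigma_k^2$. At that moment $j\sigma_k^2\le S_k\le j\sigma_k^2+C$, and so
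\[
Z_n\ge X_j\doteq j\sqrt v .
\]
Since $v$ never increases, $X_j\le X_{j-1}\,j/(j-1)$.

Fix an integer $M\ge3$ and a small $\varepsilon>0$, and let $j_i=\lceil N^{i/(2M)}\rceil$. For $i\ge1$, these levels exceed every fixed power of $x$. For $1\le i\le M-2$, let $j^*$ be the first round after $j_i$ with $X_{j^*}\ge z$, and define
\[
\mathcal H_i=\Big\{X_{j_i}<z,\ \max_k\tau_k(j_i)\le xj_i^2\Big\},\qquad
\mathcal A_i=\Big\{j^*\le j_{i+1},\ \sum_k\tau_k(j^*)\le N\Big\}.
\]
By Donsker's theorem, $\tau_k(j)/j^2$ converges in law to a positive finite variable. Hence $\Py[\mathcal H_i]\to1$. The increments are bounded, so $\tau_k(j)\ge cj$. Thus $\mathcal A_i$ implies $Z_n\ge z$ at a mature time $n\le N$.

We now condition on the history at the end of round $j_i$, assume $\mathcal H_i$, and bound the probability of $\mathcal A_i$ from below. Let
\[
\mathcal D=\Big\{\theta:\ \frac{x^2}{j_{i+1}}\le|\theta|\le\frac1{xj_i},\quad\min_k\theta_k\ge\varepsilon|\theta|\Big\}.
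\]
As in \eqref{eq:mass},
\begin{equation}\label{eq:massD}
\nu(\mathcal D)=(1+o(1))\,e^{z^2/2}\,\gamma_\varepsilon\,\kappa/M,
\end{equation}
where $\gamma_\varepsilon$ is the probability that a Dirichlet$(\frac12,\dots,\frac12)$ vector has all entries at least $\varepsilon$. Note that $\gamma_\varepsilon\to1$ as $\varepsilon\to0$.

\paragraph{The event is likely under tilted laws.}
For $\theta\in\mathcal D$, let $\Py_\theta$ tilt all later increments of $S_k$ exponentially with parameter $\theta_k/\sigma_k^2$. They then have mean $(1+o(1))\theta_k$ and bounded variance. Take $j=\lceil4z^2/|\theta|\rceil$, which lies in $(j_i,j_{i+1}]$. By Chebyshev's inequality, the next $\lceil2j\sigma_k^2/\theta_k\rceil$ increments sum to at least $j\sigma_k^2$, except with probability $O(1/(j\theta_k))=O(1/(\varepsilon z^2))$.

Suppose this happens for every arm. Since $xj_i^2=o(j/\theta_k)$, we get $\tau_k(j)\le3j\sigma_k^2/\theta_k$. Consequently
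\[
X_j^2\ge j|\theta|/3>z^2,\qquad\sum_k\tau_k(j)\le Cj_{i+1}^2/(\varepsilon x^2)\le N .
\]
So $\Py_\theta[\mathcal A_i]=1-o(1)$ uniformly on $\mathcal D$.

\paragraph{The mixture at round $j^*$.}
Let $\mathcal L(\theta)$ be the likelihood ratio of $\Py_\theta$ to the true law at the end of round $j=j^*$. It is $\prod_k\ell_k(\theta_k)$ divided by the value of this product at the end of round $j_i$. On $\mathcal H_i$, that divisor is at least $\exp(-Cxj_i^2|\theta|^2)=1-o(1)$.

Put $\tilde v_k=v_k/(1-C/j_i)$, $\tilde v=\sum_k\tilde v_k$ and $\tilde z=j\sqrt{\tilde v}$. Since $X_{j-1}<z\le X_j$, we have $\tilde z=z(1+O(1/j_i))$. Use the coordinates $\theta_k=\sqrt{\tilde v_k}(\tilde h_k+s_k)$, where $\tilde h_k=j\sqrt{\tilde v_k}=\tilde z\sqrt{\tilde v_k/\tilde v}$. By \eqref{eq:ell} and $S_k\le j\sigma_k^2+C$, uniformly on $\mathcal D$,
\begin{equation}\label{eq:LR}
\mathcal L(\theta)\le(1+o(1))\exp\Big\{j|\theta|-\sum_k\frac{\theta_k^2}{2\tilde v_k}\Big\}=(1+o(1))\,e^{z^2/2-\|s\|_2^2/2}.
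\end{equation}
We integrate this over three parts of $\mathcal D$.
\begin{itemize}
\item Suppose $|\theta|\le1/j$ or $|\theta|\ge2j\tilde v$. By Cauchy--Schwarz, the exponent in braces is at most $j|\theta|-|\theta|^2/(2\tilde v)\le1$. This part contributes at most $3\nu(\mathcal D)$.
\item The remaining shell has mass $O(z^K\ln x)$ by \eqref{eq:mass}. Its points with $\|s\|_2>\ln x$ contribute $O(z^K\ln x\cdot e^{z^2/2-(\ln x)^2/2})=o(e^{z^2/2})$.
\item Suppose $\theta\in\mathcal D$ and $\|s\|_2\le\ln x$. Then $|\theta|\ge z\sqrt{\tilde v}/2$ and $\varepsilon|\theta|\le\theta_k\le\sqrt{\tilde v}(\tilde h_k+\ln x)$. So $\tilde h_k\ge\varepsilon z/2-\ln x$ for all $k$, and \eqref{eq:flat} holds in the present coordinates. This part contributes at most $(1+o(1))e^{z^2/2}$.
\end{itemize}
Now use the change of measure identity
\[
\int_{\mathcal D}\Py_\theta[\mathcal A_i]\,\nu(\mathrm d\theta)=\E\Big[\int_{\mathcal D}\mathcal L(\theta)\,\nu(\mathrm d\theta)\,;\ \mathcal A_i\Big].
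\]
Together with \eqref{eq:massD}, it shows that on $\mathcal H_i$ the conditional probability of $\mathcal A_i$ is at least
\[
\phi\doteq(1-o(1))\,\frac{\gamma_\varepsilon\kappa/M}{1+3\kappa/M}.
\]

\paragraph{Combining the levels.}
Let $P_i$ be the probability that none of $\mathcal A_1,\dots,\mathcal A_i$ occurs, with $P_0=1$. The events $\mathcal A_1,\dots,\mathcal A_{i-1}$ are determined by the end of round $j_i$. Hence $P_i\le(1-\phi)P_{i-1}+\phi\,\Py[\mathcal H_i^c]$, and iteration gives
\[
1-P_{M-2}\ge(1-o(1))\big(1-(1-\phi)^{M-2}\big).
\]
Divide by $1-e^{-\kappa}$, pass to the limit, and then let $\varepsilon\to0$ and $M\to\infty$. This proves the lemma.

For Remark~\ref{rem:batch}, let $g^*$ draw $B$ samples from the selected arm at each step. The walk $S_k$ observed every $B$ samples is still centered with bounded increments. The overshoot bound, Donsker's theorem and Chebyshev's inequality apply as above, with sample sizes rounded up to multiples of $B$. \qed

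\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}
It suffices to treat sequences along which $\kappa$ converges in $[0,\infty]$. Suppose first that the limit is finite. By Lemma~\ref{lem:normal}, \eqref{eq:quant} and Mills' ratio, there are deterministic thresholds $z_\pm=z_\delta+o(1/z_\delta)$ such that, at typical mature times,
\begin{equation}\label{eq:sandwich}
Z_n\ge z_+\ \Longrightarrow\ u_n<r(p)\ \Longrightarrow\ Z_n\ge z_- .
\end{equation}
By Lemmas~\ref{lem:normal} and~\ref{lem:early}, the other times contribute $o(\kappa)=o(1-e^{-\kappa})$. Lemma~\ref{lem:upper} with $z_-$ bounds the failure probability of every strategy. Lemma~\ref{lem:lower} with $z_+$, after removing the atypical outcomes, gives the matching lower bound for $g^*$.

Suppose next that $\kappa\to\infty$. For any constant $A$, choose $N'\le N$ so that the corresponding value of $\kappa$ tends to $A$. Then $\ln N'$ is of order $e^xx^{-(K+1)/2}$, so $(\ln x)^K=o(\ln N')$. The failure probability is nondecreasing in the horizon, and hence $\liminf F_N(g^*,p,\delta)\ge1-e^{-A}$. Letting $A\to\infty$ completes part (a).

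For part (b), set $\delta=\bar\Phi(\sqrt{2y})$. Then $z_\delta^2=2y$ and $y=x-\frac12\ln x+O(1)$, and
\[
\kappa\sim\kappa_0\ln N\sim\frac{y^{K/2}e^{-y}\ln N}{2\,\Gamma(K/2)}.
\]
By Lemma~\ref{lem:normal}, \eqref{eq:sandwich} holds for suitable $z_\pm$ with the middle event replaced by $J_n\ge y$. Lemma~\ref{lem:early} covers this event as well. The argument for part (a) now applies unchanged. \qed

\section{Proof of Proposition~\ref{prop:rare}}\label{app:rare}
Sample each arm in turn until symbol $1$ appears, and let $n_k$ be the number of samples this takes in arm $k$. The posterior law of $\s Q{k,1}$ is then $\mathrm{Beta}(1,n_k)$, whose density is at most $n_k$. At time $n=\sum_kn_k$,
\[
\pi_n=\Pi_n\Big[\sum_k\s Q{k,1}\le K\delta\Big]\le\prod_k(K\delta n_k).
\]
By \eqref{eq:quant}, the bound fails if
\[
n_K<\bar n\doteq K^{-K}\delta^{1-K}\Big/\prod_{k<K}n_k .
\]
Restrict $n_1,\dots,n_{K-1}$ to the interval $\mathcal I=[\delta^{-1+1/(2K)},\delta^{-1+1/(4K)}]$. For small $\delta$ we then have $2\le\bar n\le1/\delta$. So there are at least $\bar n/2$ admissible values of $n_K$, and $n\le N$ for each of them. Every value $n_k\le1/\delta$ has probability $\delta(1-\delta)^{n_k-1}\ge\delta/e$. Therefore
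\[
F_N(g,p,\delta)\ge\Big(\frac\delta e\Big)^K\frac{\delta^{1-K}}{2K^K}\Big(\sum_{j\in\mathcal I\cap\mathbb N}\frac1j\Big)^{K-1}\ge c_K\,\delta x^{K-1}.
\]
\qed

\end{document}
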